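\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Exam}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\textbf{#1}}

\title{Fluctuations of outliers of a polynomial in Haar unitary and finite rank matrices, with arbitrary multiplicities}
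\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a fixed polynomial in independent Haar unitaries, their adjoints and fixed finite rank matrices. For the eigenvalues converging to any point outside the limiting spectrum of the purely unitary part, we find the exact orders of the fluctuations and their joint limit law. Nothing is assumed about multiplicities. When the unitary part is zero, all nontrivial eigenvalues are covered; this removes the simplicity hypothesis from a theorem of Collins, Fujie, Hasebe, Leid and Sakuma. We also determine which limit laws occur at each order, with and without self-adjointness, and we solve the finite rank Hermitian model $A+UBU^*$ for all multiplicities.
\end{abstract}

\section{Introduction}

A finite rank perturbation of a large random matrix can create eigenvalues away from the bulk, called outliers \cite{BBP,BN}. Their limits are known for self-adjoint polynomials in unitarily invariant matrices \cite{BBC}, and their fluctuations have been studied for Hermitian polynomials in a Wigner matrix and a spiked matrix \cite{Cap}. For several non-Hermitian additive models, a Jordan block of size $b$ produces fluctuations of order $N^{-1/(2b)}$ \cite{BR,Raj,BCR}. These fluctuation results rest on the Gaussian first order term of a resolvent. For a general polynomial the contribution of that term can vanish, and then the correct scale has to be found as well.

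Following the work \cite{CHS} on discrete spectra, Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS} considered this problem for
\begin{equation}\label{eq:old}
P(A_1U^*,\dots,A_kU^*,UB_1,\dots,UB_\ell),
\end{equation}
where $U$ is an $N\times N$ Haar unitary, $P$ has no constant term, and the $A_i,B_j$ are supported in a fixed $r\times r$ corner. This matrix has rank at most $2r$, so there is no bulk. Their main result \cite[Theorem 1.2]{CFHLS} assumes that the $2r$ nontrivial eigenvalues have distinct limits. Each of them is then either constant or fluctuates at an order $N^{-\kappa/2}$ with $\kappa$ an integer, and the limit is a homogeneous polynomial in Gaussian variables. For multiple eigenvalues they treated special cases of $A+UBU^*$ and left the general case open, even for that model. Sakuma and Valeau \cite[Proposition B.1]{SV} recently extended their formulas for $P(A,UBU^*)$ to orthogonal matrices, again assuming distinct limits.

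We remove both the simplicity assumption and the restriction on the polynomial. Let $U=(U_1,\dots,U_d)$ be independent $N\times N$ Haar unitaries. Let $\iota\colon\C^r\to\C^N$ be the inclusion of the first $r$ coordinates, and write $\widehat T=\iota^*T\iota$. Our model is
\begin{equation}\label{eq:model}
X_N=P(U_1,U_1^*,\dots,U_d,U_d^*,A_1,\dots,A_{d'}),\qquad A_j=\iota\hA_j\iota^*,
\end{equation}
where $P$ is any noncommutative polynomial. Throughout, $P$, $r$ and $\hA_j\in M_r(\C)$ do not depend on $N$.

The idea is as follows. The outliers are the zeros of a determinant of fixed size, built from corners of rational functions of $U$. After centering, these corners are of order $N^{-1/2}$ and asymptotically Gaussian. Expand the determinant in the centered corners and in the spectral parameter. We show that every term either has an almost surely nonzero limit after rescaling, or \emph{vanishes exactly at finite $N$}. Because of this dichotomy, the Newton polygon method of perturbation theory (see \cite{MBO}) applies with no genericity condition.

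\step{The determinant.}
Let $\F$ be the free group on $u=(u_1,\dots,u_d)$, with unit $e$. Let $\cA$ be its reduced $C^*$-algebra, acting on $\ell^2(\F)$ by left translations, with canonical trace $\tau$. The Fourier coefficients of $R\in\cA$ are $R_w=\tau(w^{-1}R)$. Put
\[
p=P(u_1,u_1^{-1},\dots,u_d,u_d^{-1},0,\dots,0)\in\cA,\qquad \Omega=\C\setminus\sigma(p).
\]
Let $\cX$ be the real vector space of finitely supported families $x=(x_w)_{w\ne e}$ in $M_r(\C)$ with $x_{w^{-1}}=x_w^*$. For $R\in\cA$ set
\[
x(R)=\sum_{w\ne e}R_wx_w,\qquad \langle R\rangle_x=\tau(R)1_r+x(R).
\]
We use the same notation for a family $Z=(Z_w)_{w\neq e}$ of $r\times r$ matrices with i.i.d.\ standard complex Gaussian entries, independent except for the relations $Z_{w^{-1}}=Z_w^*$. The series $Z(R)$ converges in $L^2$.

A monomial of $X_N$ containing some $A_j$ has the form
\[
v(U)\,\iota\;\hA_{j_1}\widehat{w_1(U)}\hA_{j_2}\widehat{w_2(U)}\cdots\hA_{j_i}\;\iota^*\,w(U)^*,\qquad v,w,w_1,w_2,\ldots\in\F .
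\]
Hence there are a finite set $S\subset\F$ and a matrix $K(x)$ of size $n=r\,\#S$, polynomial in the entries of finitely many $x_w$, such that
\begin{equation}\label{eq:K}
X_N=p(U)+JK(x^{(N)})J^*,\qquad J=(v(U)\iota)_{v\in S},\quad x_w^{(N)}=\widehat{w(U)}.
\end{equation}
Fix any such $S$ and $K$. For $z\in\Omega$ define
\begin{equation}\label{eq:F}
F(z;x)=\det\Bigl(1_n-K(x)\bigl(\langle v^{-1}(z-p)^{-1}w\rangle_x\bigr)_{v,w\in S}\Bigr)=\sum_{k=0}^{D}F_k(z;x),
\end{equation}
where $F_k$ is homogeneous of degree $k$ in $x$ and $D=n(1+\deg K)$.

\step{Convention for $p=0$.}
In this case we discard $N-n$ trivial zero eigenvalues of $X_N$, take $\Omega=\C$, and multiply $F$ by $z^n$. Thus
\[
F(z;x)=\det\bigl(z-K(x)(\langle v^{-1}w\rangle_x)_{v,w\in S}\bigr).
\]
The model \eqref{eq:old} is of this type, with $d=1$, $S=\{e,u_1\}$ and $n=2r$.

\begin{Thm}\label{thm:limit}
Let $\Omega_0$ be a connected component of $\Omega$. There is a smallest $\nu$ such that $F_\nu$ is not identically zero on $\Omega_0\times\cX$. The point process of eigenvalues of $X_N$ in $\Omega_0$ converges in law, for the vague topology, to the zeros of $F_\nu(\,\cdot\,;Z)$. On the unbounded component $\nu=0$, so the limit there is deterministic.
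\end{Thm}

Now fix $\mu\in\Omega$ and expand
\[
F_k(\mu+\zeta;x)=\sum_{j\ge0}a_{jk}(x)\zeta^j .
\]
The \emph{Newton polygon} at $\mu$ is the convex hull of the quadrants $(j,k)+[0,\infty)^2$ for which $a_{jk}\not\equiv0$ on $\cX$. Denote its vertices by $(j_0,k_0),\dots,(j_h,k_h)$, with $j_0<\dots<j_h=:m$. For $1\le l\le h$, let $I_l$ be the edge from $(j_{l-1},k_{l-1})$ to $(j_l,k_l)$, and put
\begin{equation}\label{eq:edge}
\kappa_l=\frac{k_{l-1}-k_l}{j_l-j_{l-1}},\qquad \psi_l(\xi;x)=\sum_{(j,k)\in I_l}a_{jk}(x)\,\xi^{j-j_{l-1}}.
\end{equation}
The \emph{exponents} $\kappa_l$ are rational numbers with denominators at most $m$, and $D\ge\kappa_1>\dots>\kappa_h>0$. Our main result is the following.

\begin{Thm}\label{thm:main}
Let $\mu\in\Omega$. List the eigenvalues $\mu_1^{(N)},\mu_2^{(N)},\dots$ of $X_N$, with multiplicities, by increasing distance from $\mu$.
\begin{enumerate}
\item For $j\le m$, $\mu_j^{(N)}\to\mu$ in probability. For $j>m$, $|\mu_j^{(N)}-\mu|^{-1}$ is bounded in probability as $N\to\infty$.
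\item For $j\le j_0$ and all large $N$, $\mu_j^{(N)}=\mu$ almost surely.
\item For $1\le l\le h$, the polynomial $\psi_l(\,\cdot\,;Z)$ almost surely has $j_l-j_{l-1}$ roots, none of which is zero. As multisets,
\[
\bigl\{N^{\kappa_l/2}(\mu_j^{(N)}-\mu): j_{l-1}<j\le j_l\bigr\}\ \overset{\rm law}{\longrightarrow}\ \{\text{roots of }\psi_l(\,\cdot\,;Z)\}.
\]
The convergence holds jointly for all $l$ and any finite set of points $\mu$, with the same $Z$.
\end{enumerate}
\end{Thm}

\begin{Rem}
If $\mu$ is a simple zero of $F_0$, then either $j_0=1$, or the polygon has a single edge from some $(0,\kappa)$ to $(1,0)$. In the second case the limit is the homogeneous polynomial $-a_{0\kappa}(Z)/a_{10}$. For \eqref{eq:old} this gives \cite[Theorem 1.2]{CFHLS}, with the additional bound $\kappa\le D$. When $p\ne0$ we make no claim about eigenvalues approaching $\sigma(p)$.
\end{Rem}

Theorem \ref{thm:main} has a converse. Call the law of the multiset of roots of $\psi_l(\,\cdot\,;Z)$ a \emph{limit law with exponent $\kappa_l$}. By the theorem, the exponents and limit laws do not depend on the choice of $S$ and $K$. A \emph{$\kappa$-form} is a complex polynomial
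\[
\psi(\xi;y)=\sum_{j=0}^qc_j(y)\xi^j,\qquad y\in\R^s,\quad q,s\ge1,\quad c_0c_q\not\equiv0,
\]
in which each nonzero $c_j$ is homogeneous of degree $\deg c_q+\kappa(q-j)$. Its \emph{root law} is the law of its multiset of roots when $y$ is a standard Gaussian vector. We call a model self-adjoint if $X_N=X_N^*$ for all $N$ and $U$.

\begin{Thm}\label{thm:class}
\begin{enumerate}
\item Every positive rational number $\kappa$ occurs as an exponent. The limit laws with exponent $\kappa$ are exactly the root laws of $\kappa$-forms.
\item The exponents of self-adjoint models are exactly the positive integers. Their limit laws are exactly the following:
\begin{itemize}
\item for $\kappa=1$, the laws of the nonzero eigenvalues of $H_1(y)$;
\item for $\kappa=2$, the laws of the nonzero eigenvalues of the compression of $H_2(y)$ to $\ker H_1(y)$;
\item for $\kappa\ge3$, the root laws of all $\kappa$-forms whose roots are real for almost every $y$.
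\end{itemize}
Here $y$ is a standard Gaussian vector, $H_1$ and $H_2$ range over Hermitian matrices of a common size whose entries are linear and quadratic forms in $y$ respectively, and the empty multiset is excluded.
\end{enumerate}
Every law in (i) occurs in a model of the form \eqref{eq:old}, and every law in (ii) in a self-adjoint one.
\end{Thm}

The threshold $3$ is sharp. For $\kappa\le2$ the limits in (ii) are bounded by $C\|y\|^\kappa$, so they have all moments. The root of the real $\kappa$-form $y_1\xi-y_2^{\kappa+1}$ is not even integrable.

Finally, consider $A+UBU^*$ with
\[
A=\diag(\alpha_1,\dots,\alpha_{r_1},0,\dots,0),\qquad B=\diag(\beta_1,\dots,\beta_{r_2},0,\dots,0),
\]
where $\alpha_i,\beta_j\in\R\setminus\{0\}$. Let $Y$ be an $r_1\times r_2$ standard complex Gaussian matrix.

\begin{Thm}\label{thm:sum}
Suppose that $\mu\neq0$ occurs $a$ times among the $\alpha_i$ and $b$ times among the $\beta_j$, with $a\ge b$. Take the rows of $Y$ with $\alpha_i=\mu$, and split them into $Y_{11}$ (columns with $\beta_j=\mu$) and $Y_{12}$ (the other columns). Put $\Delta=\diag\bigl(\mu\beta_j/(\mu-\beta_j)\bigr)_{\beta_j\ne\mu}$. Exactly $a+b$ eigenvalues $\lambda$ of $A+UBU^*$ converge to $\mu$, and they behave as follows.
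\begin{enumerate}
\item For $2b$ of them, the numbers $\sqrt N(\lambda-\mu)$ converge in law to $\pm\mu$ times the singular values of $Y_{11}$.
\item For $\min(a,r_2)-b$ of them, the numbers $N(\lambda-\mu)$ converge in law to the nonzero eigenvalues of the compression of $Y_{12}\Delta Y_{12}^*$ to $\ker Y_{11}^*$.
\item The remaining $\max(a-r_2,0)$ are equal to $\mu$.
\end{enumerate}
If $a<b$, the same holds with $(A,B,Y)$ replaced by $(B,A,Y^*)$. The convergence is joint over all $\mu$.
\end{Thm}

Section \ref{sec:tools} collects the algebraic and probabilistic lemmas. Theorems \ref{thm:limit} and \ref{thm:main} are proved in Section \ref{sec:algorithm}, and Theorem \ref{thm:class} in Section \ref{sec:class}. Section \ref{sec:examples} contains the proof of Theorem \ref{thm:sum} and two examples with a bulk.

\section{Technical tools}\label{sec:tools}

We write $\tr$ for the normalized trace of a matrix. Constants $C$ do not depend on $N$.

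\subsection{Rational identities}

A \emph{pencil} is an expression $L(V)=L_0\otimes1+\sum_{i=1}^dL_i\otimes V_i$, where the $L_i$ are square scalar matrices. The first lemma is the standard linearization of rational expressions; see e.g.\ \cite{HMS}.

\begin{Lem}\label{lem:lin}
Let $R$ be an expression built from scalars and variables $V_1,\dots,V_d$ by sums, products and inverses. There are a pencil $L$, a scalar row $b$ and a scalar column $c$ with the following property. Whenever $R(V)$ is defined in a unital algebra, $L(V)$ is invertible and $R(V)=bL(V)^{-1}c$. This holds over $\R$ and over $\C$.
\end{Lem}
\begin{proof}
An affine expression $a$ is the upper right entry of the inverse of $\left(\begin{smallmatrix}1&-a\\0&1\end{smallmatrix}\right)$. Sums are represented by direct sums. Given $(b',L',c')$ and $(b'',L'',c'')$, the product and the inverse of the first expression are represented by
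\[
(b',0)\begin{pmatrix}L'&-c'b''\\0&L''\end{pmatrix}^{-1}\begin{pmatrix}0\\c''\end{pmatrix}
\qquad\text{and}\qquad
(0,1)\begin{pmatrix}L'&c'\\-b'&0\end{pmatrix}^{-1}\begin{pmatrix}0\\1\end{pmatrix}.\qedhere
\]
\end{proof}

The next lemma is the source of the exact cancellations. It is a consequence of Linnell's theorem that $u_1,\dots,u_d$ generate the free skew field \cite{Lin}. We give a short direct proof, whose orthogonality step is modeled on the argument of Mai, Speicher and Yin \cite{MSY}.

\begin{Lem}\label{lem:exact}
Suppose that $L(u)$ is invertible in $M_q(\cA)$ and $bL(u)^{-1}c=0$. Then $bL(V)^{-1}c=0$ for every $V\in M_N(\C)^d$ such that $L(V)$ is invertible.
\end{Lem}
\begin{proof}
Let $T=L(u)^{-1}$. Its Fourier coefficients $T_g\in M_q(\C)$ are square summable. Define
\[
\cC=\{c'\in\C^q: bT_gc'=0\text{ for all }g\in\F\},\qquad \cW=\operatorname{span}\{T_gc':g\in\F,\ c'\in\cC\}.
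\]
Then $c\in\cC$ and $b\cW=0$. We claim that $L_i\cW\subset\cC$ for $0\le i\le d$.

Fix $c'\in\cC$ and $w\in\F$. Put $\xi(g)=T_gc'$ and $\eta(g)=bT_{wg^{-1}}$. The identities $L(u)T=1=TL(u)$ give
\begin{equation}\label{eq:rec}
L_0\xi(g)+\sum_{i=1}^dL_i\xi(u_i^{-1}g)=\delta_{g,e}c',\qquad
\eta(g)L_0+\sum_{i=1}^d\eta(u_ig)L_i=\delta_{g,w}b .
\end{equation}
Multiply the first equation on the left by $\eta(g)$ and the second on the right by $\xi(g)$. Both right-hand sides become zero. Subtracting, we get
\[
\sum_{i=1}^d\theta_i(g)=\sum_{i=1}^d\theta_i(u_i^{-1}g),\qquad\text{where }\theta_i(g)=\eta(u_ig)L_i\xi(g).
\]
Thus $\theta$ is a divergence-free flow on the Cayley tree with edges $g\to u_ig$. It is absolutely summable by the Cauchy--Schwarz inequality. Remove one edge and sum the divergence over one of the two resulting components. Everything cancels except the flow through the removed edge, which is therefore zero. Since $w$ is arbitrary, $L_iT_gc'\in\cC$ for $i\ge1$. The first equation of \eqref{eq:rec} gives the same for $i=0$. This proves the claim.

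Consequently $L(u)\colon\cW\otimes\ell^2(\F)\to\cC\otimes\ell^2(\F)$ and the restriction of $T$ in the opposite direction are mutually inverse rectangular matrices over $\cA$. Taking $\Tr\otimes\tau$ of their two products gives $\dim\cW=\dim\cC$. So the injective map $L(V)\colon\cW\otimes\C^N\to\cC\otimes\C^N$ is onto. Hence $L(V)^{-1}$ sends $c\otimes\C^N$ into $\cW\otimes\C^N$, which $b$ annihilates.
\end{proof}

Let $\cR\subset\cA$ be the $*$-algebra generated by $\F$ and the resolvents $(z-p)^{-1}$, $z\notin\sigma(p)$. Write $R\in\cR$ as a polynomial in these generators and their adjoints, and substitute $U$ for $u$. This defines a matrix $R(U)$, provided that the finitely many matrices $z-p(U)$ involved are invertible. The adjoints $u_i^{-1}$ and $(\bar z-p^*)^{-1}$ are themselves rational expressions in $u$. So Lemmas \ref{lem:lin} and \ref{lem:exact} show that \emph{two ways of writing $R$ give the same matrix whenever both are defined}. In particular $R\mapsto R(U)$ respects sums, products and adjoints.

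\subsection{Gaussian limits of corners}

We use three known results.

\begin{Lem}\label{lem:known}
Let $H\in M_q(\C[\F])$ be self-adjoint.
\begin{enumerate}
\item (Strong convergence \cite{CM}; see also \cite[Theorem 1.2]{Par}.) For each $\varepsilon>0$, with probability tending to one, $\sigma(H(U))\subset\sigma(H(u))+(-\varepsilon,\varepsilon)$.
\item (\cite[Theorem 1.1]{Par}.) For real $f\in C_c^\infty(\R)$,
\[
|\E\tr f(H(U))-(\tr\otimes\tau)f(H(u))|\le CN^{-2}\log^2N .
\]
The constant is uniform over $H$ with a fixed finite support in $\F$ and bounded coefficients.
\item (\cite[Corollary 17]{MM}.) A real function of $U$ that is $\Lambda$-Lipschitz for the metric $(\sum_i\Tr|U_i-U_i'|^2)^{1/2}$ has variance at most $C\Lambda^2/N$.
\end{enumerate}
\end{Lem}

Suppose that $L_z\in M_q(\C[\F])$ has fixed finite support, depends continuously on $z$ in a compact set, and is invertible in $M_q(\cA)$. Apply (i) to
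\begin{equation}\label{eq:herm}
H_z=\begin{pmatrix}0&L_z\\L_z^*&0\end{pmatrix}
\end{equation}
for $z$ in a sufficiently fine finite net. We obtain $\varepsilon>0$ such that $\sigma(H_z(u))\subset\{\varepsilon\le|t|\le\varepsilon^{-1}\}$ for all $z$, and such that the event
\[
\cE_N=\bigl\{\sigma(H_z(U))\subset\{\varepsilon\le|t|\le\varepsilon^{-1}\}\text{ for all }z\bigr\}
\]
has probability tending to one. This event is invariant under simultaneous unitary conjugation of the $U_i$. The case $L_z=z-p$ shows that, with probability tending to one, $p(U)$ has no eigenvalue in a given compact subset of $\C\setminus\sigma(p)$.

\begin{Lem}\label{lem:trace}
With $L_z$ and $\cE_N$ as above, let $R_z=bL_z^{-1}c$ for a fixed row $b$ and column $c$. Uniformly in $z$,
\begin{align}
\E\bigl[1_{\cE_N}|\tr R_z(U)-\tau(R_z)|^2\bigr]&\le CN^{-2}\log^4N,\label{eq:trace}\\
\E\bigl[1_{\cE_N}\|\widehat{R_z(U)}-\tau(R_z)1_r\|^2\bigr]&\le CN^{-1}.\label{eq:corner}
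\end{align}
\end{Lem}
\begin{proof}
Choose a real $f\in C_c^\infty(\R)$ equal to $\log|t|$ near $\{\varepsilon\le|t|\le\varepsilon^{-1}\}$. For a Hermitian $B\in M_{2q}(\C)$ put
\[
\phi_N(t)=\tr f(H_z(U)+tB\otimes1),
\]
and define $\phi(t)$ in the same way with $u$ and $\tr\otimes\tau$. Fourier inversion and Duhamel's formula give $|\phi_N''|,|\phi''|\le C$. Approximate the derivatives at $0$ by difference quotients with step $1/N$, and apply Lemma \ref{lem:known}(ii) at $t=0$ and $t=1/N$. This gives
\[
|\E\phi_N'(0)-\phi'(0)|\le CN^{-1}\log^2N .
\]
The map $H\mapsto f'(H)$ is Lipschitz for the Hilbert--Schmidt norm. Hence $\phi_N'(0)=\tr[(B\otimes1)f'(H_z(U))]$ is a $CN^{-1/2}$-Lipschitz function of $U$, and its variance is $O(N^{-2})$.

We have $f'(H_z(u))=H_z(u)^{-1}$, and on $\cE_N$ also $f'(H_z(U))=H_z(U)^{-1}$. Since $L_z^{-1}$ is a block of $H_z^{-1}$, a fixed linear combination over two matrices $B$ yields \eqref{eq:trace}.

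The matrix $T=1_{\cE_N}(R_z(U)-\tr R_z(U))$ is bounded and traceless, and its law is invariant under unitary conjugation. For such a matrix, $\E|T_{ij}|^2$ equals $\E\Tr(T^*T)$ divided by $N^2+N$ if $i=j$, and by $N^2-1$ if $i\ne j$. Together with \eqref{eq:trace}, this proves \eqref{eq:corner}.
\end{proof}

For $R\in\cR$ define
\[
x^{(N)}(R)=\widehat{R(U)}-\tau(R)1_r .
\]
This agrees with $x^{(N)}_w$ when $R=w\ne e$. In statements about convergence in law, we ignore events of vanishing probability on which a variable is undefined. From the definition of $Z$,
\begin{equation}\label{eq:cov}
\E\bigl[\Tr(BZ(R))\Tr(B'Z(R'))\bigr]=\Tr(BB')\bigl(\tau(RR')-\tau(R)\tau(R')\bigr).
\end{equation}
Apart from the centering, the next lemma is a version of the central limit theorem for entries of invariant matrices in \cite{BCR}.

\begin{Lem}\label{lem:clt}
For finitely many $R_j\in\cR$, the family $(\sqrt N x^{(N)}(R_j))_j$ converges in law to $(Z(R_j))_j$.
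\end{Lem}
\begin{proof}
We may take the $R_j$ self-adjoint. Linearize them, let $\cE_N$ be the intersection of the corresponding events, and put $T_j=1_{\cE_N}(R_j(U)-\tr R_j(U))$. By \eqref{eq:trace} it suffices to treat $(\sqrt N\,\widehat{T_j})_j$.

By invariance, $(\widehat{T_j})_j$ has the law of $(W^*T_jW)_j$, where $W=G(G^*G)^{-1/2}$ and $G$ is an independent $N\times r$ standard complex Gaussian matrix. Since $G^*G/N\to1_r$, it suffices to treat $(N^{-1/2}G^*T_jG)_j$.

Let $B_j\in M_r(\C)$ be Hermitian. The matrix $\sum_jB_j^{T}\otimes T_j$ is Hermitian, bounded and traceless; call its eigenvalues $\lambda_i$. Conditionally on $U$,
\[
N^{-1/2}\sum_j\Tr(B_jG^*T_jG)\overset{\rm law}{=}N^{-1/2}\sum_{i=1}^{rN}\lambda_i(|g_i|^2-1)
\]
with i.i.d.\ standard complex Gaussians $g_i$. The conditional variance is $\sum_{i,j}\Tr(B_iB_j)\tr(T_iT_j)$. By \eqref{eq:trace}, applied also to $R_iR_j$, and by \eqref{eq:cov}, it converges in probability to the variance of $\sum_j\Tr(B_jZ(R_j))$. Lyapunov's theorem and the Cram\'er--Wold device finish the proof.
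\end{proof}

\subsection{Second order perturbation}

The last tool is a form of the classical reduction process \cite[Chapter II]{Kato}.

\begin{Lem}\label{lem:second}
Let $H_1,H_2\in M_m(\C)$ be Hermitian. Let $\rho$ be the rank of $H_1$, and $H_2'$ the compression of $H_2$ to $\ker H_1$. Suppose that
\[
\Phi(\zeta,t)=\det\bigl(\zeta-tH_1-t^2H_2+O(t^3+t^2|\zeta|)\bigr).
\]
Then there is $c\ne0$ such that, as $t\downarrow0$ and locally uniformly in $\xi$,
\[
t^{-m}\Phi(t\xi,t)\to\det(\xi-H_1),\qquad t^{\rho-2m}\Phi(t^2\xi,t)\to c\det(\xi-H_2').
\]
\end{Lem}
\begin{proof}
The first limit is immediate. For the second, use the decomposition $\C^m=\operatorname{ran}H_1\oplus\ker H_1$. Divide the first block row by $t$ and the second by $t^2$. The limit is block triangular, with diagonal blocks $-H_1|_{\operatorname{ran}H_1}$ and $\xi-H_2'$.
\end{proof}

\section{Arbitrary multiplicities: a general algorithm}\label{sec:algorithm}

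\subsection{The coefficients of the determinant}

Formula \eqref{eq:F} involves $x$ only through the matrices $x(R)$, where $R$ is one of finitely many words or $R=v^{-1}(z-p)^{-1}w$. So $F$, $F_k$ and $a_{jk}$ can also be evaluated at $Z$ and at $x^{(N)}$. The series $Z(v^{-1}(z-p)^{-1}w)$ converges in $L^2$, locally uniformly in $z$, and therefore has a holomorphic version by the mean value inequality.

As usual for finite rank perturbations (cf.\ \cite{BN}), Sylvester's identity and \eqref{eq:K} give
\begin{equation}\label{eq:char}
F(z;x^{(N)})=\frac{\det(z-X_N)}{\det(z-p(U))},\qquad z\in\Omega\setminus\sigma(p(U)).
\end{equation}
If $p=0$, we have instead $F(z;x^{(N)})=z^{n-N}\det(z-X_N)$, a polynomial in $z$. In that case $F$ involves only words. All arguments of this section then apply, including at $\mu=0$, with the resolvents and the invertibility conditions omitted.

\begin{Lem}\label{lem:dich}
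Fix $\mu\in\Omega$ and an integer $j_*\geq0$. There are a linear surjection $\pi\colon\cX\to\R^s$ and a standard Gaussian vector $y^Z\in\R^s$ with the following property. For $j\le j_*$,
\[
a_{jk}=\tilde a_{jk}\circ\pi\quad\text{on }\cX,\qquad a_{jk}(Z)=\tilde a_{jk}(y^Z)\quad\text{a.s.},
\]
where $\tilde a_{jk}$ is a homogeneous polynomial of degree $k$, possibly zero. Moreover, for all $j,k$:
\begin{enumerate}
\item if $a_{jk}\not\equiv0$ on $\cX$, then $a_{jk}(Z)\ne0$ almost surely;
\item if $a_{jk}\equiv0$ on $\cX$, then $a_{jk}(Z)=0$ almost surely, and $a_{jk}(x^{(N)})=0$ whenever $\mu-p(U)$ is invertible.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $\cV\subset\cR$ be spanned by $1$, the words occurring in $F$, the elements $v^{-1}(\mu-p)^{-i-1}w$ with $v,w\in S$ and $0\le i\le j_*$, and all their adjoints. Choose an orthonormal basis $1,R_1,\dots,R_{s'}$ of $\cV\subset L^2(\tau)$ consisting of self-adjoint elements.

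Let $\chi$ be an element of $\cX$, or $Z$, or $x^{(N)}$. In each case $\chi$ defines a linear map $\cV\to M_r(\C)$ with $\chi(1)=0$ and $\chi(R^*)=\chi(R)^*$. For $x^{(N)}$, this is where Lemma \ref{lem:exact} is used. Such a map is determined by the Hermitian matrices $\chi(R_i)$. Let $y^\chi\in\R^s$, $s=s'r^2$, be their coordinates in a Hilbert--Schmidt orthonormal basis of the Hermitian matrices. By \eqref{eq:cov}, $y^Z$ is standard Gaussian.

Expanding the resolvents shows that, in all three cases, the coefficient of $\zeta^i$ in $\chi(v^{-1}(\mu+\zeta-p)^{-1}w)$ is
\[
(-1)^i\chi\bigl(v^{-1}(\mu-p)^{-i-1}w\bigr).
\]
Therefore $a_{jk}(\chi)=\tilde a_{jk}(y^\chi)$ for $j\le j_*$, with a polynomial $\tilde a_{jk}$ that does not depend on $\chi$.

We check that $\pi(x)=y^x$ is onto. Given Hermitian $B_1,\dots,B_{s'}$, let $x_w=\sum_i\overline{(R_i)_w}B_i$ for words $w\neq e$ of length at most $\ell$, and $x_w=0$ otherwise. Then $x\in\cX$, and $x(R_i)\to B_i$ as $\ell\to\infty$ by Parseval's identity. The image of $\pi$ is thus a dense subspace of $\R^s$, hence all of $\R^s$.

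It follows that $a_{jk}\equiv0$ on $\cX$ if and only if $\tilde a_{jk}$ is the zero polynomial. As $j_*$ is arbitrary, this proves (ii). It also proves (i), because the zero set of a nonzero polynomial has Lebesgue measure zero.
\end{proof}

\begin{Lem}\label{lem:func}
Let $O$ be open with compact closure in $\Omega$. The functions $f_{k,N}=N^{k/2}F_k(\,\cdot\,;x^{(N)})$, $0\le k\le D$, converge jointly in law to $f_k=F_k(\,\cdot\,;Z)$, for locally uniform convergence on $O$.
\end{Lem}
\begin{proof}
The construction in Lemma \ref{lem:lin} represents $v^{-1}(z-p)^{-1}w$ by a pencil that is affine in $z$, with constant $b$ and $c$. Restrict to the events $\cE_N$ for these pencils and for $z-p$, with $z\in\overline O$. The holomorphic functions
\[
z\mapsto\sqrt N\,x^{(N)}\bigl(v^{-1}(z-p)^{-1}w\bigr)
\]
then have uniformly bounded second moments, by \eqref{eq:corner}. They are tight by the mean value inequality and Montel's theorem. Lemma \ref{lem:clt} identifies their limit, jointly with that of the matrices $\sqrt Nx_w^{(N)}$. Finally, $f_{k,N}=F_k(\,\cdot\,;\sqrt Nx^{(N)})$ is a continuous function of these objects.
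\end{proof}

\subsection{Proofs of Theorems \ref{thm:limit} and \ref{thm:main}}

Put $t=N^{-1/2}$, so that $F(\,\cdot\,;x^{(N)})=\sum_kt^kf_{k,N}$. Let $O$ be as in Lemma \ref{lem:func}. By \eqref{eq:char}, with probability tending to one, the zeros of this function in $O$ are the eigenvalues of $X_N$ in $O$, with multiplicities. By Skorokhod's representation theorem, we may prove statements about their limit in law as if $f_{k,N}\to f_k$ almost surely.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Take $O\subset\Omega_0$. If $F_k\equiv0$ on $\Omega_0\times\cX$, then Lemma \ref{lem:dich}(ii), with $j=0$ at each point of $O$, gives $f_{k,N}\equiv0$. The function \eqref{eq:char} has only finitely many zeros, so this cannot happen for every $k$. Hence $\nu$ exists, and
\begin{equation}\label{eq:macro}
t^{-\nu}F(\,\cdot\,;x^{(N)})=\sum_{k\ge\nu}t^{k-\nu}f_{k,N}\longrightarrow f_\nu .
\end{equation}
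By Lemma \ref{lem:dich}(i), $F_\nu(\,\cdot\,;Z)$ is almost surely not identically zero on $\Omega_0$. Hurwitz's theorem now gives the convergence of the zeros.

On the unbounded component $F_0\not\equiv0$. Indeed, $F_0(z)\to1$ as $z\to\infty$ if $p\neq0$, and $F_0$ is a monic polynomial if $p=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $O$ be a small disc centered at $\mu$. Put $o_k=\inf\{j:a_{jk}\not\equiv0\}$. By Lemma \ref{lem:dich}, the functions $f_{k,N}$ and $f_k$ vanish identically when $o_k=\infty$. For the other $k$,
\[
f_{k,N}(\mu+\zeta)=\zeta^{o_k}g_{k,N}(\zeta),\qquad f_k(\mu+\zeta)=\zeta^{o_k}g_k(\zeta),
\]
with holomorphic $g_{k,N}$ and $g_k$, and $g_k(0)=a_{o_kk}(Z)\ne0$ almost surely. The maximum principle gives $g_{k,N}\to g_k$ uniformly near $0$.

(i) By the identity theorem, the last vertex of the polygon is $(m,k_h)=(o_\nu,\nu)$. So $f_\nu$ almost surely has a zero of order exactly $m$ at $\mu$. Apply Hurwitz's theorem to \eqref{eq:macro}.

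(ii) The function $\det(\mu-p(U))$ is real analytic on the connected manifold $\mathrm U(N)^d$. For large $N$ it is nonzero with positive probability, hence almost surely. On this event Lemma \ref{lem:dich}(ii) shows that $\zeta^{j_0}$ divides $F(\mu+\zeta;x^{(N)})$.

(iii) Let $\kappa=\kappa_l$ and $\gamma=\min_k(k+\kappa o_k)$. The minimizing points $(o_k,k)$ are exactly the points $(j,k)\in I_l$ with $a_{jk}\not\equiv0$. Therefore
\begin{equation}\label{eq:micro}
t^{-\gamma}F(\mu+t^\kappa\xi;x^{(N)})=\sum_{k:\,o_k<\infty}t^{k+\kappa o_k-\gamma}\,\xi^{o_k}g_{k,N}(t^\kappa\xi)\longrightarrow\xi^{j_{l-1}}\psi_l(\xi;Z),
\end{equation}
locally uniformly in $\xi\in\C$. The constant and leading coefficients of $\psi_l$ correspond to vertices, so they are almost surely nonzero.

By Hurwitz's theorem, $j_{l-1}$ of the rescaled zeros tend to $0$, another $j_l-j_{l-1}$ tend to the roots of $\psi_l(\,\cdot\,;Z)$, and all others leave every compact set. When the zeros are ordered by modulus, the second group eventually occupies the places $j_{l-1}+1,\dots,j_l$. This is the asserted convergence.

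One Skorokhod representation serves for all $l$. It also serves for finitely many points $\mu$, if $O$ is taken to be a union of discs.
\end{proof}

\begin{Rem}\label{rem:det}
The limit laws can be computed by deterministic perturbation theory. Let $x\in\cX$ satisfy $a_{j_lk_l}(x)\ne0$ for $0\le l\le h$. With $j_*=m$ in Lemma \ref{lem:dich}, this holds for almost every value of $\pi(x)$. The computation \eqref{eq:micro} applies to $F(\,\cdot\,;tx)$ as $t\downarrow0$, for any $\kappa>0$. The limit is $\xi^{j_{l-1}}\psi_l(\xi;x)$ if $\kappa=\kappa_l$, and a nonzero monomial if $\kappa$ is not an exponent.

Now consider the finite nonzero limits of $t^{-\kappa}(z-\mu)$, where $z$ runs over the zeros of $F(\,\cdot\,;tx)$. If $\kappa=\kappa_l$, these limits are the roots of $\psi_l(\,\cdot\,;x)$, with multiplicities. If $\kappa$ is not an exponent, there are none.
\end{Rem}

\section{The possible limit laws: proof of Theorem \ref{thm:class}}\label{sec:class}

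\subsection{The general case}

We first embed an arbitrary matrix polynomial in the model \eqref{eq:old}. Let $M(y)$ be an $n_0\times n_0$ matrix of polynomials in $y\in\R^s$. Take $d=1$ and $r\ge\max(n_0,s)$. The matrix units with indices at most $r$ satisfy
\[
E_{ab}=(E_{ab}U^*)(UE_{bb}),\qquad U_{ii}E_{ab}=E_{ai}(UE_{ib}),\qquad \overline{U_{ii}}E_{ab}=(E_{ai}U^*)E_{ib}.
\]
Consequently
\begin{equation}\label{eq:embed}
X_N=\bigl(1_{n_0}+M(\sqrt2\,\Re U_{11},\dots,\sqrt2\,\Re U_{ss})\bigr)\oplus0_{N-n_0}
\end{equation}
is of the form \eqref{eq:old}, and it is self-adjoint if $M(y)$ is Hermitian. With $S=\{e\}$ we get
\[
F(z;x)=z^{r-n_0}\det(z-1-M(y)),\qquad y_i=\sqrt2\,\Re(x_{u_1})_{ii}.
\]
The vector $y$ is standard Gaussian when $x=Z$. By Remark \ref{rem:det}, the limit law at $\mu=1$ with exponent $\kappa$ is the law of the finite nonzero limits of the eigenvalues of $t^{-\kappa}M(ty)$.

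\begin{proof}[Proof of Theorem \ref{thm:class}(i)]
By \eqref{eq:edge} and Lemma \ref{lem:dich}, $\psi_l(\,\cdot\,;Z)$ is a $\kappa_l$-form evaluated at a standard Gaussian vector.

Conversely, let $\psi$ be a $\kappa$-form and put $\gamma=\deg c_q+\kappa q$. Choose an integer $n_0>\gamma/\kappa$, and let $M(y)$ be the companion matrix of the monic polynomial $\zeta^{n_0}+\psi(\zeta;y)$. Then
\[
t^{-\gamma}\det(t^\kappa\xi-M(ty))=t^{\kappa n_0-\gamma}\xi^{n_0}+\psi(\xi;y)\longrightarrow\psi(\xi;y).
\]
So \eqref{eq:embed} realizes the root law of $\psi$. The form $\xi^b-y_1^a$ gives the exponent $a/b$.
\end{proof}

\subsection{The self-adjoint case}

\begin{proof}[Proof of Theorem \ref{thm:class}(ii)]
We begin with the necessary conditions. Let the model be self-adjoint.

\step{Step 1: integrality.}
This is an analogue of Rellich's theorem. Let $\psi$ be the $\kappa$-form of an edge at $\mu$. By Theorem \ref{thm:main}, $\mu$ is real, and the roots of $\psi(\,\cdot\,;y)$ are real and nonzero for almost every $y$. Put $\omega=\exp(\sqrt{-1}\,\pi\kappa)$. If $c_j\not\equiv0$, then $\kappa(q-j)$ is an integer and $(-1)^{\kappa(q-j)}=\omega^{q-j}$. Hence
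\[
\psi(\omega\xi;-y)=(-1)^{\deg c_q}\omega^q\,\psi(\xi;y).
\]
The roots at $-y$ are thus $\omega$ times the roots at $y$. So $\omega$ is real and $\kappa$ is an integer. This also proves the necessity of the description for $\kappa\ge3$.

\step{Step 2: the exponents $1$ and $2$.}
The matrix $p(U)-p(U)^*$ has bounded rank and bounded norm. By \eqref{eq:trace}, $\tau(|p-p^*|^2)=0$, so $p=p^*$. Thus $\Omega$ is connected and $\nu=0$. We may also replace $K$ by $(K+K^*)/2$ in \eqref{eq:K}.

Let $y\mapsto x(y)$ be a linear right inverse of the map $\pi$ of Lemma \ref{lem:dich}, with $j_*=m$. On $\ell^2(\F;\C^r)$ consider the operator
\[
\Gamma(y)=\bigl(\langle v^{-1}w\rangle_{x(y)}\bigr)_{v,w\in\F}.
\]
It is bounded, self-adjoint and affine in $y$, and $\Gamma(0)=1$. It commutes with left translations. For $R\in\cA$, the $(v,w)$ block of $\Gamma(y)R$ is $\langle v^{-1}Rw\rangle_{x(y)}$. Extend $K$ by zero outside $S\times S$, and for small $y$ set
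\[
H(y)=p+\Gamma(y)^{1/2}K(x(y))\Gamma(y)^{1/2}.
\]
This is a real analytic family of self-adjoint operators. Its perturbation determinant relative to $p$ is
\[
\det\bigl(1-K(x(y))\Gamma(y)(z-p)^{-1}\bigr)=F(z;x(y)).
\]
By the Weinstein--Aronszajn formula \cite[Chapter IV, \S6]{Kato}, the zeros of this determinant in $\Omega$ are the eigenvalues of $H(y)$ in $\Omega$, with multiplicities. If $p=0$, restrict the indices of $\Gamma$ to $S$ instead; then $F$ is the characteristic polynomial of $H(y)$.

In both cases $\mu$ is an isolated eigenvalue of $H(0)$ of multiplicity $m$. Let $\Pi(y)$ be the Riesz projection of $H(y)$ for a small circle around $\mu$. Let $V_0$ be an isometry from $\C^m$ onto the range of $\Pi(0)$. Then $V(y)=\Pi(y)V_0(V_0^*\Pi(y)V_0)^{-1/2}$ is an analytic family of isometries onto the range of $\Pi(y)$. So the zeros of $F(\,\cdot\,;x(y))$ near $\mu$ are the eigenvalues of the Hermitian matrix
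\[
V(y)^*H(y)V(y)=\mu+H_1(y)+H_2(y)+O(\|y\|^3),
\]
where $H_k$ is homogeneous of degree $k$. Lemma \ref{lem:second} and Remark \ref{rem:det} show that the limit laws with exponents $1$ and $2$ have the stated form.

Conversely, by the same lemma, \eqref{eq:embed} with $M=H_1+H_2$ realizes these laws for any given $H_1$ and $H_2$.

\step{Step 3: a symmetric rational matrix with prescribed eigenvalues.}
Let $\kappa\ge3$ be an integer, and let $\psi$ be a $\kappa$-form whose roots are real almost everywhere. Write $y=(y_1,y')$ and $\mathbb K=\R(y')$. By homogeneity, the roots at $y$ are $y_1^\kappa$ times the roots at $(1,y'/y_1)$. So the monic polynomial $\varphi(\xi)=\psi(\xi;1,y')/c_q(1,y')$ has real nonzero roots for almost every $y'$. In particular its coefficients lie in $\mathbb K$.

We construct a symmetric matrix $M_0$ over $\mathbb K$ whose nonzero eigenvalues are the roots of $\varphi$. The construction is that of Netzer, Plaumann and Thom \cite[Theorem 3.1]{NPT}. By taking direct sums, we may assume that $\varphi$ is irreducible, so that its roots are simple for almost every $y'$.

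Let $T$ be the matrix of multiplication by $\xi$ on $\mathbb K[\xi]/(\varphi)$ in the monomial basis. Let $B=(\Tr T^{i+j})_{0\le i,j<\deg\varphi}$. Both $B$ and $BT=(\Tr T^{i+j+1})_{i,j}$ are symmetric. Almost everywhere, $B$ is the Gram matrix of an invertible real Vandermonde matrix, hence positive definite. Diagonalize $B$ by a congruence over $\mathbb K$. The diagonal entries are nonnegative rational functions, so by Artin's theorem they are sums of squares in $\mathbb K$. Therefore $B=Q^TQ$ for a rectangular matrix $Q$ over $\mathbb K$. The matrix
\[
M_0=QTB^{-1}Q^T=QB^{-1}(BT)B^{-1}Q^T
\]
is symmetric, and it has the same nonzero eigenvalues as $TB^{-1}Q^TQ=T$.

\step{Step 4: removing the denominators.}
Apply Lemma \ref{lem:lin} over $\R$ to each entry of $\frac12M_0$, and take the direct sum. This gives $\frac12M_0=bL(y')^{-1}c$, with constant real matrices $b,c$ and a real pencil $L$ that is invertible over $\mathbb K$. Put
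\[
\widetilde L=\begin{pmatrix}0&L^T\\L&0\end{pmatrix},\qquad \beta=(b,\ c^T),\qquad\text{so that}\qquad \beta\widetilde L^{-1}\beta^T=M_0 .
\]
Choose $\epsilon\in\{1,2\}$ with the same parity as $\kappa$. Since $\kappa\ge3$, we have $\epsilon<\kappa$. Define
\[
M(y)=\begin{pmatrix}-\Lambda(y)&y_1^{(\kappa+\epsilon)/2}\beta^T\\ y_1^{(\kappa+\epsilon)/2}\beta&0\end{pmatrix},\qquad \Lambda(y)=y_1^\epsilon\,\widetilde L(y'/y_1).
\]
As $\widetilde L$ is affine, $\Lambda$ is a homogeneous matrix polynomial of degree $\epsilon$, and $M$ is a real symmetric matrix polynomial. Let $n_1,n_2$ be the sizes of its diagonal blocks. Taking a Schur complement, we find for almost every $y$ that
\begin{align*}
&t^{-\epsilon n_1-\kappa n_2}\det(t^\kappa\xi-M(ty))\\
&\qquad=\det\bigl(t^{\kappa-\epsilon}\xi+\Lambda(y)\bigr)\det\bigl(\xi-y_1^{\kappa+\epsilon}\beta(t^{\kappa-\epsilon}\xi+\Lambda(y))^{-1}\beta^T\bigr)\\
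&\qquad\longrightarrow\det\Lambda(y)\,\det\bigl(\xi-y_1^\kappa M_0(y'/y_1)\bigr).
\end{align*}
The nonzero roots of the limit are the roots of $\psi(\,\cdot\,;y)$. So the self-adjoint model \eqref{eq:embed} realizes the root law of $\psi$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The case $A+UBU^*$ and a proof of Theorem \ref{thm:sum}}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
Let $\hA=\diag(\alpha_i)$ and $\hB=\diag(\beta_j)$. Here $p=0$ and $S=\{e,u_1\}$, and $K$ is block diagonal with blocks $\hA,\hB$, padded by zeros to a common size. Write $Y$ for the $r_1\times r_2$ corner of $x_{u_1}$; it is standard complex Gaussian when $x=Z$. Up to a power of $z$ and a nonzero constant, $F(z;tx)$ equals
\[
\det\begin{pmatrix}z\hA^{-1}-1&-tY\\-tY^*&z\hB^{-1}-1\end{pmatrix}.
\]
In particular $m=a+b$.

Put $z=\mu+\zeta$. The principal submatrix on the indices with $\alpha_i\ne\mu$ or $\beta_j\ne\mu$ is invertible at $\zeta=t=0$. Its Schur complement, multiplied by $\mu$, is $\zeta-tH_1-t^2H_2+O(t^3+t^2|\zeta|)$, where
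\[
H_1=\mu\begin{pmatrix}0&Y_{11}\\Y_{11}^*&0\end{pmatrix},\qquad
H_2=\begin{pmatrix}Y_{12}\Delta Y_{12}^*&0\\0&Y_{21}^*\Delta'Y_{21}\end{pmatrix}.
\]
Here $\Delta'=\diag(\mu\alpha_i/(\mu-\alpha_i))_{\alpha_i\ne\mu}$, and $Y_{21}$ is the block of $Y$ with $\alpha_i\ne\mu$ and $\beta_j=\mu$.

Let $a\ge b$. For almost every $Y$, the block $Y_{11}$ has rank $b$. Then $H_1$ has the $2b$ nonzero eigenvalues listed in (i), and $\ker H_1=\ker Y_{11}^*\oplus0$ has dimension $a-b$. The compression of $H_2$ to this kernel is $G\Delta G^*$. Conditionally on $Y_{11}$, the matrix $G$ is standard complex Gaussian of size $(a-b)\times(r_2-b)$.

The rank of $G\Delta G^*$ is at most $\min(a,r_2)-b$. Equality holds for $G=(\delta_{ij})$, hence for almost every $G$. Lemma \ref{lem:second}, Remark \ref{rem:det} and Theorem \ref{thm:main} now give (i), (ii) and the joint convergence.

For (iii), the $\mu$-eigenspace of $A$ meets $\ker(UBU^*)$ in dimension at least $a-r_2$. This accounts for all remaining eigenvalues. The case $a<b$ follows from the symmetry of $H_1$ and $H_2$.
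\end{proof}

\subsection{Two models with a bulk}

\begin{Exam}[An outlier of order $1/N$]
Let $r=1$, $E=\iota\iota^*$, $|\theta|>1$ and $\beta\notin\{0,\theta\}$. Consider
\[
X_N=U_1(1-E)+\theta E+\beta U_2EU_2^* .
\]
Here $p=u_1$, so $\sigma(p)$ is the unit circle. Put $R=(z-u_1)^{-1}$ and $z=\theta+\zeta$. Using $R(\theta-u_1)=1-\zeta R$, we find
\[
F(z;x)=\zeta\langle R\rangle_x\bigl(1-\beta\langle u_2^{-1}Ru_2\rangle_x\bigr)-\beta\langle Ru_2\rangle_x\bigl(\overline{x_{u_2}}-\zeta\langle u_2^{-1}R\rangle_x\bigr).
\]
Thus $a_{00}=a_{01}=0$, while
\[
a_{10}=\frac{\theta-\beta}{\theta^2},\qquad a_{02}(x)=-\beta\,\overline{x_{u_2}}\sum_{i\ge0}\theta^{-i-1}x_{u_1^iu_2}.
\]
The eigenvalue closest to $\theta$ therefore satisfies
\[
N(\mu_1^{(N)}-\theta)\overset{\rm law}{\longrightarrow}\frac{\theta\beta}{\theta-\beta}\Bigl(|g_1|^2+\frac{\overline{g_1}\,g_2}{\sqrt{|\theta|^2-1}}\Bigr),
\]
where $g_1,g_2$ are independent standard complex Gaussians.
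\end{Exam}

\begin{Exam}[A component with $\nu>0$]
For $X_N=U_1(1-\iota\iota^*)$ and $|z|<1$,
\[
F(z;x)=\det\bigl(1_r+\langle(z-u_1)^{-1}u_1\rangle_x\bigr)=(-z)^r\det\sum_{i\ge0}z^ix_{u_1^{-i-1}} .
\]
So $\nu=r$ on the unit disc. The factor $z^r$ accounts for the kernel of $X_N$. For the other eigenvalues, Theorem \ref{thm:limit} reduces to Krishnapur's limit theorem for truncated unitary matrices \cite{Kri}.
\end{Exam}

\end{document}
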